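# How Dependent Are the Row and Column Sample Covariance Matrices of Separable Gaussian Data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of $n$ Gaussian matrices of size $p\times q$ yields two sample covariance matrices, one for the rows and one for the columns. We ask how much each reveals about the other, after whitening and after removing their common trace. Our only condition on the dimensions is that $p/(nq)$ and $q/(np)$ lie below an absolute constant. We show that the $\chi^2$-divergence from independence is of order $n^{-2}$, uniformly in $p$ and $q$. The two matrices therefore become independent in total variation as soon as $n\to\infty$, however slowly. We find their maximal correlation exactly and show that only the two John statistics attain it. When $n$ is fixed and $p,q\to\infty$, all the dependence passes through linear spectral statistics, and the mutual information tends to $-\frac12\log\prod_{j\ge1}(1-n^{-2j})$. As an application, we bound the error made by treating arbitrary row and column tests as independent.

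*Keywords:* random matrix theory, matrix-variate model, mutual information, maximal correlation, hypothesis testing.

## 1 Introduction

Random matrix theory gives a detailed description of a single large sample covariance matrix $S$. Of particular use in statistics are its linear spectral statistics (LSS), the sums $\operatorname{tr}f(S)$ over its eigenvalues. Their central limit theorem (CLT) is due to Bai & Silverstein (2004). Versions for separable models are given in Bai et al. (2019) and Ren et al. (2026).

Matrix-variate data come with two such matrices. Let $Y_t=A^{1/2}X_tB^{1/2}$, $1\le t\le n$, where the $X_t$ are $p\times q$ with independent standard normal entries. Under a null hypothesis that specifies $A$ and $B$, we can whiten the data and form

$$R=\sum_{t=1}^nX_tX_t^\top,\qquad C=\sum_{t=1}^nX_t^\top X_t. \tag{1.1}$$

Yu, Xie & Zhou (2021) prove a CLT for LSS that applies when $p/(nq)\to0$. In their data analysis they test the rows and then the columns of one sample, each time estimating the other covariance from that same sample. This suggests a basic question. *Apart from $\operatorname{tr}R=\operatorname{tr}C$, what do $R$ and $C$ know about each other?*

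The two extreme cases have opposite answers. For $n=1$ the matrices have the same nonzero eigenvalues, a confounding stressed by Efron (2009). For fixed $p,q$ and $n\to\infty$, their traceless parts are asymptotically independent by the classical CLT. McCormack & Hoff (2023) study the corresponding orthogonality of parameters.

Much less is known in between. Both matrices are partial traces of one Wishart matrix of size $pq$, so one can use the Gaussian approximations in total variation of Jiang & Li (2015), Bubeck et al. (2016) and Brennan et al. (2021). However, Gaussian approximation of $R$ and $C$ separately already needs $p^3\ll nq$ and $q^3\ll np$, and hence $n\gg pq$.

In the complex case, the normalized matrices are marginals of a random quantum state. Christandl et al. (2014) give an algorithm for their joint eigenvalue law in fixed dimensions, and Dartois et al. (2020) find limits of joint moments of marginals. Our question also concerns the angles between the invariants of two overlapping groups of rotations. Related operator norms are bounded, uniformly in the degree, in work on random circuits such as Baer & Haah (2026). None of these results controls the joint density in high dimension, which requires summing the squared canonical correlations over all degrees. We know of no earlier result that does so when $n$ is small compared with $p$ and $q$.

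We make three contributions. First, we expand the joint density with an error that is free of $p$ and $q$. This replaces the requirement $n\gg pq$ by $n\to\infty$, and it gives the maximal correlation exactly. Second, for fixed $n$ above an absolute constant, we find the limit of the likelihood ratio against independence. The limiting canonical correlations are the numbers $n^{-m}$, and the multiplicity of $n^{-m}$ is the number of partitions of $m$. Third, we deduce finite-sample guarantees for arbitrary row and column tests.

Section 2 states the main results, Section 3 applies them to testing, and Section 4 discusses their limits. All proofs are in the supplementary material that follows.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix, and $\|\cdot\|_m$ for the $L^m$ norm of a random variable. The letter $K$ denotes an absolute constant that may change from line to line, and $(s)_j=s(s+1)\cdots(s+j-1)$.

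## 2 Main results

### 2.1 Model setup

Let $R$ and $C$ be as in (1.1), and put

$$N=npq,\qquad \tau=\operatorname{tr}R=\operatorname{tr}C,\qquad \hat R=pR/\tau,\qquad \hat C=qC/\tau .$$

The pair $(\hat R,\hat C)$ is independent of $\tau$. Let $\mathbb P$ be its law, let $\mathbb Q$ be the product of its two marginals, and write $L=d\mathbb P/d\mathbb Q$ when this density exists. We measure dependence by

$$\chi^2=\mathbb E_{\mathbb Q}(L-1)^2,\qquad \mathcal I=\mathbb E_{\mathbb Q}L\log L,\qquad d_{TV}=\tfrac12\mathbb E_{\mathbb Q}|L-1|.$$

We also use the maximal correlation $\rho_{\max}$, the supremum of $\operatorname{corr}(\phi(\hat R),\psi(\hat C))$ over nonconstant square integrable $\phi$ and $\psi$.

**Condition 2.1.** Suppose that $p,q\ge2$ and

$$\max\Big\{\frac p{nq},\frac q{np}\Big\}\le c_0,$$

where $c_0>0$ is a small absolute constant fixed in the proofs.

The two ratios are the aspect ratios of the Wishart matrices $R$ and $C$. The condition thus contains the whole regime in which the CLT of Yu, Xie & Zhou (2021) applies to both matrices. It implies $n\ge1/c_0$, and for $p=q$ it says nothing more.

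### 2.2 Preliminary results

Let $u$ and $v$ be $\operatorname{tr}\hat R^2$ and $\operatorname{tr}\hat C^2$, standardized to mean zero and variance one. They are the sphericity statistics of John (1971), the scale invariant form of the choice $f(x)=x^2$.

**Lemma 2.2.** Let $n,p,q\ge2$ and $d_m=(m-1)(m+2)/2$. Then

$$\sigma:=\operatorname{corr}(u,v)=n\sqrt{\frac{d_p\,d_q}{d_{np}\,d_{nq}}},\qquad \frac8{9n}\le\sigma\le\frac9{8n}.$$

### 2.3 Bounds for all dimensions

This one correlation accounts for all the dependence, to first order.

**Theorem 2.3** (Joint density and maximal correlation). Under Condition 2.1, the density $L$ exists, depends only on the two spectra, and satisfies

$$\|L-1-\sigma uv\|_{L^2(\mathbb Q)}\le Kn^{-2},\qquad \sigma^2\le\chi^2\le\sigma^2+Kn^{-4}.$$

Moreover $\rho_{\max}=\sigma$, and the supremum is attained only by affine functions of $u$ and of $v$.

**Corollary 2.4.** Under Condition 2.1, $\mathcal I=\sigma^2/2+O(n^{-3})$ and $d_{TV}\asymp1/n$, uniformly in $p$ and $q$. In particular, $d_{TV}\to0$ if and only if $n\to\infty$. If $n,p,q$ all tend to infinity, then

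$$\mathcal I\sim\frac1{2n^2},\qquad d_{TV}\sim\frac1{\pi n}.$$

### 2.4 For fixed sample size

Apply the Gram–Schmidt procedure in $L^2$ to $1,\operatorname{tr}\hat R^2,\operatorname{tr}\hat R^3,\dots$, and call the result $1,u_2,u_3,\dots$. Each $u_j$ is an LSS of degree $j$, defined once $p$ and $q$ are large, and $u_2=u$. Define $v_j$ from $\hat C$ in the same way. Let

$$\mathcal M_\rho(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\Big\{\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\Big\}$$

be the density of a standard normal pair with correlation $\rho$ relative to an independent pair.

**Theorem 2.5** (Limit of the likelihood ratio). Fix $n$, let $p,q\to\infty$ under Condition 2.1, and put $\rho_j=n^{1-j}$.

1. For every $\epsilon>0$,
$$\lim_{m\to\infty}\limsup_{p,q\to\infty}\ \mathbb Q\Big(\Big|L-\prod_{j=2}^m\mathcal M_{\rho_j}(u_j,v_j)\Big|>\epsilon\Big)=0.$$
2. Under $\mathbb Q$, $L$ converges in distribution to $L_\infty=\prod_{j\ge2}\mathcal M_{\rho_j}(\zeta_j,\zeta_j')$, where the $\zeta_j,\zeta_j'$ are independent standard normal variables. The laws $\mathbb P$ and $\mathbb Q$ are mutually contiguous.
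3. We have $d_{TV}\to\frac12\mathbb E|L_\infty-1|$ and
$$1+\chi^2\to\prod_{j\ge1}\frac1{1-n^{-2j}},\qquad \mathcal I\to-\frac12\sum_{j\ge1}\log(1-n^{-2j}).$$
4. The ordered canonical correlations between $L^2(\hat R)$ and $L^2(\hat C)$ converge to the sequence in which $n^{-m}$ appears once for each partition of $m$, $m\ge0$.

For $n=1$ each spectrum determines the other. Theorem 2.5 shows that a bounded number of replicates leaves only a bounded amount of shared information, however large the matrices are.

## 3 Applications to hypothesis testing

Consider the hypothesis $H_0$ that $A$ and $B$ are proportional to given matrices. After whitening we may take both to be identities, and we compute $\hat R$ and $\hat C$ from the whitened data. A test is a function with values in $[0,1]$. It may use extreme eigenvalues, individual entries or eigenvectors.

**Theorem 3.1.** Assume Condition 2.1.

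1. If a test $\phi(\hat R,\hat C)$ has size $\alpha$ under $\mathbb Q$, its true size differs from $\alpha$ by at most $2n^{-1}\sqrt{\alpha(1-\alpha)}$.
2. If $\phi(\hat R)$ and $\psi(\hat C)$ have sizes $\alpha$ and $\alpha'$, then under $H_0$
$$|\mathbb E\phi\psi-\alpha\alpha'|\le\sigma\sqrt{\alpha(1-\alpha)\alpha'(1-\alpha')}.$$
3. Suppose that $A=I$ but $B$ is misspecified and positive definite. Let $D_B$ be the $\chi^2$-divergence of the law of the spectrum of $\hat C$ from its null law. Then every row test $\phi(\hat R)$ of nominal size $\alpha$ satisfies
$$|\mathbb E_B\phi-\alpha|\le\sigma\sqrt{\alpha(1-\alpha)D_B}.$$

The first part covers every rule for combining a row $p$-value with a column $p$-value. It also covers a row test chosen after inspecting the entire matrix $\hat C$.

## 4 Conclusions and discussions

The dependence between the row and column sample covariance matrices is governed by the number of replicates and is carried by LSS. Our results have two limitations.

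First, we have not computed $c_0$, and the proof does not reach small values such as $n=2$. For every fixed $n\ge2$ and $p\asymp q\to\infty$, Lemma E.1 and lower semicontinuity show that the series in Theorem 2.5 is a lower bound for $\liminf\mathcal I$. We conjecture that it is the limit there too.

Second, the data are Gaussian and are whitened on both sides. The unwhitened matrices under general $A$ and $B$ lack the symmetry that we use, and we leave their joint law open.

## 5 Supplementary material

Section A outlines the argument. Section B expands the density and proves Lemma 2.2. Sections C and D prove the main estimate. Section E proves a joint CLT, and Section F deduces the remaining results of Sections 2 and 3.

## A Outline of the proof

We expand $L=\sum_kL_k$ in spherical harmonics of degree $2k$, in the manner of Lancaster (1958), and put $h_k=\|L_k\|^2_{L^2(\mathbb Q)}$. Each fixed degree can be handled by moments. The difficulty is to control all degrees at once.

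**Proposition A.1.** Under Condition 2.1,

$$\sum_{k\ge3}h_k\le\frac K{n^4},\qquad\sum_{k\ge m}h_k\le\frac K{m^2n^2}\quad\text{for all }m\ge1.$$

To prove this, we represent functions of a Wishart matrix as holomorphic functions of a complex symmetric matrix. This correspondence is classical (Kashiwara & Vergne 1978). It turns the dependence between $R$ and $C$ into the kernel $\det(I-Z\otimes W)^{-n/2}$.

The common trace makes the norm of this kernel infinite. We remove the divergence by a Möbius transformation that imposes $\operatorname{tr}Z=0$. This is Faddeev–Popov gauge fixing at the conformal barycenter of Douady & Earle (1986). The constraint also gains a factor two in a trace inequality, much as a center of mass condition improves the Moser–Trudinger inequality in Aubin (1979). That gain makes the remaining integral bounded uniformly in the dimensions.

## B Harmonic expansion and the proof of Lemma 2.2

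### B.1 Expansion of the density

Collect the entries of $X_1,\dots,X_n$ in $x\in\mathbb R^N$. Then $\hat R$ and $\hat C$ are functions of the uniform point $x/|x|$ of the sphere. The group $O(nq)$ acts on the right of $(X_1,\dots,X_n)$. The group $O(np)$ acts on the left of the $np\times q$ matrix $\mathbf X$ obtained by stacking the $X_t$. The averages $P_R$ and $P_C$ over these groups are the conditional expectations given $\hat R$ and $\hat C$.

Both averages annihilate odd functions. Both preserve the space $\mathcal H_k$ of homogeneous harmonic polynomials of degree $2k$. Summing over a real orthonormal basis of $P_C\mathcal H_k$, define

$$L_k=\sum_f(P_Rf)(\hat R)\,f(\hat C),\qquad h_k=\|L_k\|^2_{L^2(\mathbb Q)}=\sum_f\|P_Rf\|_2^2=\operatorname{tr}(P_RP_C|_{\mathcal H_k}). \tag{B.1}$$

The $L_k$ are orthogonal in $L^2(\mathbb Q)$. If $\sum h_k<\infty$, Parseval's identity shows that $L=\sum L_k$ satisfies $\mathbb E_{\mathbb Q}[L\phi(\hat R)\psi(\hat C)]=\mathbb E_{\mathbb P}[\phi(\hat R)\psi(\hat C)]$ for all square integrable $\phi,\psi$. Hence $L=d\mathbb P/d\mathbb Q$.

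Let $P_p$ and $P_q$ be the averages over $X_t\mapsto OX_t$, $O\in O(p)$, and over $X_t\mapsto X_tO'$, $O'\in O(q)$. They commute, and $P_C=P_pP_C$ and $P_R=P_RP_q$. Therefore

$$P_RP_C=(P_RP_p)(P_qP_C). \tag{B.2}$$

The factors on the right are the conditional expectations given the two spectra. So $L_k$ involves only spectral functions.

The only spectral polynomial of degree two in $x$ is a multiple of $\tau$. Those of degree four are spanned by $\tau^2$ and $\operatorname{tr}R^2$, or by $\tau^2$ and $\operatorname{tr}C^2$. It follows that

$$L_0=1,\qquad L_1=0,\qquad L_2=\sigma uv. \tag{B.3}$$

### B.2 The proof of Lemma 2.2

Given $C$, the matrix $\mathbf X\mathbf X^\top$ is invariant in law under conjugation by $O(np)$. Its traceless part has squared norm $\operatorname{tr}C^2-\tau^2/(np)$. This part lies in an irreducible representation of dimension $d_{np}$, so its second moment is the same in every unit direction.

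Let $E_1,\dots,E_{d_p}$ be an orthonormal basis of the traceless symmetric $p\times p$ matrices. The coordinate of $\mathbf X\mathbf X^\top$ along the unit vector $n^{-1/2}I_n\otimes E_i$ is $n^{-1/2}\operatorname{tr}E_iR$. Summing squares over $i$ gives

$$\mathbb E\Big[\operatorname{tr}R^2-\frac{\tau^2}p\,\Big|\,C\Big]=\frac{nd_p}{d_{np}}\Big(\operatorname{tr}C^2-\frac{\tau^2}{np}\Big).$$

Thus the regression of $\operatorname{tr}R^2/\tau^2$ on $\operatorname{tr}C^2/\tau^2$ has slope $nd_p/d_{np}$. The reverse regression has slope $nd_q/d_{nq}$, and the product of the slopes is $\sigma^2$. The bounds follow from

$$\frac{n^2d_p}{d_{np}}=\frac{p^2+p-2}{p^2+p/n-2/n^2}\in\Big[\frac89,\frac98\Big].\qquad\square$$

## C An integral bound for the expansion

Throughout, $\nu=nq/2$, $\nu'=np/2$ and $\Lambda=N/2=p\nu$. This section needs only $\nu>p$ and $\nu'>q$.

### C.1 Passing to holomorphic functions

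Let $\mathcal F$ be the Fock space of entire functions of $x\in\mathbb C^N$ (Folland 1989). The monomials are orthogonal, with $\|x^\alpha\|_{\mathcal F}^2=\alpha!$, and the inner product is linear in its first argument. We regard $R$, $C$ and $\tau=\sum x_i^2$ as polynomials in $x$.

The group $O(N)$ acts unitarily, so $P_R$ and $P_C$ are orthogonal projections on $\mathcal F$. Since $h_k$ is a trace, the sum $\sum_f\|P_Rf\|^2$ in (B.1) may be computed in $\mathcal F$, over an $\mathcal F$-orthonormal basis of $P_C\mathcal H_k$.

Multiplication by $\tau$ is adjoint to the Laplacian $\Delta$. For $f\in\mathcal H_k$ one has

$$\tfrac12\Delta\big[(\tau/2)^jf\big]=j(\Lambda+2k+j-1)(\tau/2)^{j-1}f.$$

Hence $\|(\tau/2)^jf\|_{\mathcal F}^2=j!(\Lambda+2k)_j\|f\|_{\mathcal F}^2$. For a unit vector $f\in\mathcal H_k$, let $\Pi_f$ be the projection onto the closed span of $f,\tau f,\tau^2f,\dots$. Then

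$$\|\Pi_fF\|_{\mathcal F}^2=\sum_{j\ge0}\frac{|\langle F,(\tau/2)^jf\rangle|^2}{j!\,(\Lambda+2k)_j}. \tag{C.1}$$

The same identity for $\Delta$ shows that orthogonal homogeneous harmonics give projections with orthogonal ranges.

Let $\mathcal D_p$ be the set of complex symmetric $p\times p$ matrices with $\|Z\|<1$. For $Z\in\mathcal D_p$ and $W\in\mathcal D_q$, put

$$e_Z=\exp(\tfrac12\operatorname{tr}ZR),\qquad e_W'=\exp(\tfrac12\operatorname{tr}WC).$$

For complex symmetric $M,M'$ of norm less than one, Gaussian integration gives $\langle e^{x^\top Mx/2},e^{x^\top M'x/2}\rangle=\det(I-M\bar M')^{-1/2}$. Powers of determinants are defined by the logarithmic series. Consequently $\langle e_Z,e_{Z'}\rangle=\det(I-Z\bar Z')^{-\nu}$, and

$$\Phi(Z,W):=\langle e_Z,e'_{\bar W}\rangle=\det(I-Z\otimes W)^{-n/2}=\exp\Big\{\frac n2\sum_{j\ge1}\frac{\operatorname{tr}Z^j\operatorname{tr}W^j}j\Big\}. \tag{C.2}$$

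We use the following theorem of Hua (1963); see also Faraut & Korányi (1990). For $\nu>p$, let $\mu_{p,\nu}$ be the probability measure on $\mathcal D_p$ with density proportional to $\det(I-ZZ^*)^{\nu-p-1}$. Then the holomorphic functions in $L^2(\mu_{p,\nu})$ have reproducing kernel $\det(I-Z\bar Z')^{-\nu}$.

**Lemma C.1.** For $F\in\mathcal F$,

$$\|P_RF\|_{\mathcal F}^2=\int|\langle e_Z,F\rangle|^2d\mu_{p,\nu}(Z),\qquad\|P_CF\|_{\mathcal F}^2=\int|\langle e'_W,F\rangle|^2d\mu_{q,\nu'}(W).$$

*Proof.* By Hua's theorem, the first identity holds for finite linear combinations of the $e_{Z'}$. It extends to their closed span. That span is the range of $P_R$, because the Taylor coefficients of $e_Z$ in $Z$ span the polynomials in $R$, and these are all the $O(nq)$-invariant polynomials. Both sides are unchanged when $F$ is replaced by $P_RF$. The second identity is proved in the same way. $\square$

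### C.2 Removing the trace

For $b$ in the unit disc $\mathbb D$, define

$$\varphi_b(Z)=(Z+bI)(I+\bar bZ)^{-1}=bI+(1-|b|^2)Z(I+\bar bZ)^{-1}.$$

Direct multiplication gives

$$I-\varphi_b(Z)\varphi_b(Z)^*=(1-|b|^2)(I+\bar bZ)^{-1}(I-ZZ^*)(I+bZ^*)^{-1}. \tag{C.3}$$

So $\varphi_b$ is a bijection of $\mathcal D_p$ with inverse $\varphi_{-b}$. Its differential is $H\mapsto(1-|b|^2)(I+\bar bZ)^{-1}H(I+\bar bZ)^{-1}$. Together with (C.3), this shows that $\varphi_b$ preserves the measure $d\iota=\det(I-ZZ^*)^{-p-1}dZ$.

Let $\mathcal D_p^0=\{Z\in\mathcal D_p:\operatorname{tr}Z=0\}$, with Lebesgue measure $d_0Z$. Put $J(Z)=1-|p^{-1}\operatorname{tr}Z^2|^2\in(0,1]$, and let $dA$ be area measure on $\mathbb D$ divided by $\pi$.

**Lemma C.2.** The map $(b,Z)\mapsto\varphi_b(Z)$ is a bijection from $\mathbb D\times\mathcal D_p^0$ to $\mathcal D_p$. It pulls $\iota$ back to a constant multiple of

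$$\frac{dA(b)}{(1-|b|^2)^2}\;J(Z)\det(I-ZZ^*)^{-p-1}d_0Z. \tag{C.4}$$

*Proof.* Let $Z'\in\mathcal D_p$ have eigenvalues $z_i$. The equation $\operatorname{tr}\varphi_{-b}(Z')=\sum_i(z_i-b)/(1-\bar bz_i)=0$ says that $b$ is a critical point of

$$\sum_i\log\frac{|1-\bar bz_i|^2}{(1-|b|^2)(1-|z_i|^2)}=2\sum_i\log\cosh\frac{\operatorname{dist}(b,z_i)}2,$$

where dist is the hyperbolic distance. This function is proper and strictly convex along geodesics. It therefore has exactly one critical point, which proves bijectivity.

At $b=0$ the differential of the map is $dZ+I\,db-Z^2d\bar b$. Its normalized trace is $db-p^{-1}\operatorname{tr}Z^2\,d\bar b$, whose real Jacobian in $b$ is $J(Z)$. So the two densities have a constant ratio on $\{b=0\}$.

For any $b_0$ we have $\varphi_{b_0}(\varphi_b(Z))=\varphi_{\varphi_{b_0}(b)}(e^{i\theta(b)}Z)$ for a smooth real function $\theta$. The map $(b,Z)\mapsto(\varphi_{b_0}(b),e^{i\theta(b)}Z)$ preserves the pullback of $\iota$. It also preserves (C.4), since hyperbolic area is Möbius invariant and the $Z$ factor is invariant under phases. Hence the ratio is constant everywhere. $\square$

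From now on, $Z$ has density proportional to $\det(I-ZZ^*)^{\nu-p-1}$ on $\mathcal D_p^0$, and $W\sim\mu_{q,\nu'}$ is independent of $Z$. Let $\Phi_{\ge m}$ be the sum of the terms of degree at least $m$ in $Z$ in the expansion of (C.2).

**Lemma C.3.** For every $m\ge0$,

$$\sum_{k\ge m}h_k\le\frac{\mathbb E|\Phi_{\ge m}(Z,W)|^2}{\mathbb EJ(Z)}.$$

*Proof.* Fix a unit vector $f\in\mathcal H_k$ and put $s=\Lambda+2k$. The function $\hat f(Z)=\langle e_Z,f\rangle$ is a homogeneous polynomial of degree $k$. It satisfies $\hat f(Z+bI)=\hat f(Z)$, because $f$ is orthogonal to all multiples of $\tau$. Thus

$$\hat f(\varphi_b(Z))=(1-|b|^2)^k\hat f\big(Z(I+\bar bZ)^{-1}\big).$$

The function $\det(I-tZ)^{-\nu}\exp\{\frac12\operatorname{tr}Z(I-tZ)^{-1}R\}$ is holomorphic in $|t|<1$. It solves $\partial_t\phi=\frac12\Delta\phi$ with initial value $e_Z$. Pair its component of degree $2k$ with $f$ and expand in $t$. This gives

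$$\det(I-tZ)^{-\nu}\hat f\big(Z(I-tZ)^{-1}\big)=\sum_{j\ge0}\frac{t^j}{j!}\langle e_Z,(\tau/2)^jf\rangle.$$

Apply Lemma C.1 to $f$, and change variables by Lemma C.2. Using (C.3) and the last two displays with $t=-\bar b$, we obtain

$$\|P_Rf\|_{\mathcal F}^2=c\,\mathbb E\Big[J(Z)\int_{\mathbb D}(1-|b|^2)^{s-2}\Big|\sum_{j\ge0}\frac{(-\bar b)^j}{j!}\langle e_Z,(\tau/2)^jf\rangle\Big|^2dA(b)\Big],$$

where $c$ does not depend on $f$ or $k$. Distinct powers of $b$ are orthogonal, and $\int(1-|b|^2)^{s-2}|b|^{2j}dA=j!/\{(s-1)(s)_j\}$. By (C.1),

$$\|P_Rf\|_{\mathcal F}^2=\frac c{\Lambda+2k-1}\,\mathbb E\big[J(Z)\|\Pi_fe_Z\|_{\mathcal F}^2\big].$$

Take $f=1$. Since $\|\Pi_1e_Z\|_{\mathcal F}\ge|\langle e_Z,1\rangle|=1$, we get $c\le(\Lambda-1)/\mathbb EJ$. For every $f$, therefore,

$$\|P_Rf\|_{\mathcal F}^2\le\mathbb E\|\Pi_fe_Z\|_{\mathcal F}^2\big/\mathbb EJ.$$

Now sum over orthonormal bases of $P_C\mathcal H_k$, $k\ge m$. The ranges of the $\Pi_f$ are orthogonal, lie in the range of $P_C$, and involve only degrees at least $2m$ in $x$. So $\sum_f\|\Pi_fe_Z\|_{\mathcal F}^2\le\|P_Ce_Z^{\ge m}\|_{\mathcal F}^2$, where $e_Z^{\ge m}$ is the part of $e_Z$ of degree at least $2m$. By Lemma C.1 and the invariance of $\mu_{q,\nu'}$ under complex conjugation, the right side equals $\mathbb E_W|\Phi_{\ge m}(Z,W)|^2$. $\square$

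## D Estimates for the integral

### D.1 Truncation

Fix $r\in(0,1/100]$, to be chosen below. For $0\le s<1$, put

$$\omega(s)=-\log(1-s^2),\qquad g(s)=\big\{\omega(s)-\omega(r)-\omega'(r)(s-r)\big\}\mathbf 1(s>r).$$

Convexity gives $0\le\omega-g\le\omega'(r)$. For $T\in\mathcal D_d$ with singular values $s_i$, define

$$U(T)=\sum_i\omega(s_i),\qquad G(T)=\sum_ig(s_i),\qquad\xi(T)=\Big(\sum_{j\ge2}\frac{|\operatorname{tr}T^j|^2}j\Big)^{1/2}.$$

Let $\tilde T$ be obtained from $T$ by replacing each $s_i$ with $\min(s_i,r)$. This is the metric projection onto the convex set $\{\|T\|\le r\}$, so it is 1-Lipschitz in Frobenius norm.

**Lemma D.1.** For all $T\in\mathcal D_d$, we have $\xi(T)\le\xi(\tilde T)+\sqrt{dG(T)}$. If $\operatorname{tr}T=0$, then

$$\xi(T)\le\xi(\tilde T)+\tfrac34\sqrt{dG(T)}.$$

*Proof.* We use the inequality $|\operatorname{tr}(T_1\cdots T_j)|\le\sum_i\prod_ls_i(T_l)$, with singular values in decreasing order (Horn & Johnson 1991, Section 3.3). Expanding the powers of $\tilde T+(T-\tilde T)$ gives $|\operatorname{tr}T^j-\operatorname{tr}\tilde T^j|\le\sum_i(s_i^j-r^j)_+$. By Minkowski's inequality,

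$$\xi(T)\le\xi(\tilde T)+\sum_i\eta(s_i),\qquad\eta(s)^2:=\sum_{j\ge2}\frac{(s^j-r^j)_+^2}j. \tag{D.1}$$

Let $s>r$. The series $\omega(s)=\sum_{j\ge1}s^{2j}/j$ and the bound $jr^{j-1}(s-r)\le s^j-r^j$ give $g(s)\ge\sum_{j\ge1}(s^j-r^j)^2/j$. Also $s^{j+1}-r^{j+1}\le\frac{j+1}js(s^j-r^j)$. Hence

$$\eta(s)^2\le\min(1,2s^2)\,g(s).$$

The first claim follows from (D.1) and the Cauchy–Schwarz inequality. If $\|T\|_F^2\le d/4$, the same argument gives $\sum_i\eta(s_i)\le\sqrt{dG/2}$, which proves the second claim in that case.

Suppose finally that $\operatorname{tr}T=0$ and $\|T\|_F^2>d/4$. The matrices $I$ and $T^*$ are orthogonal, and their squared Frobenius norms are at most $d$. Bessel's inequality for $T^j$ gives

$$|\operatorname{tr}T^j|^2+|\operatorname{tr}T^{j+1}|^2\le d\|T^j\|_F^2\le d\sum_is_i^{2j}.$$

Dividing by $j$ and summing over $j\ge1$ yields $2\xi(T)^2\le dU$. Since $U\ge\|T\|_F^2>d/4$, we have

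$$G\ge U-d\omega'(r)\ge(1-4\omega'(r))U\ge\tfrac89U.$$

Therefore $\xi(T)^2\le\frac9{16}dG$. $\square$

### D.2 Moment bounds

Let $(T,d,\lambda)$ stand for either $(Z,p,\nu)$ or $(W,q,\nu')$. Put $\gamma=d/\lambda\le2c_0$ and

$$\Theta(T)=\tfrac43\gamma^{-1/2}\xi(\tilde T)+\sqrt{\lambda G(T)}.$$

**Lemma D.2.** There are absolute choices of $r$ and $c_0$ for which, under Condition 2.1, $\mathbb EJ(Z)\ge\frac12$ and

$$\mathbb Ee^{0.9\,\Theta(T)^2}\le K,\qquad\|\operatorname{tr}T^2\|_{24}\le K\gamma,\qquad\|\operatorname{tr}T^j\|_{24}\le K\gamma^{3/2}/j\quad(j\ge3).$$

*Proof.* We use two standard facts.

- If a probability density on a Euclidean space is $e^{-V}$, with $V-\ell|\cdot|^2/2$ convex and the value $+\infty$ allowed, then it is the image of the standard Gaussian law under an $\ell^{-1/2}$-Lipschitz map (Caffarelli 2000).
- A locally Lipschitz function $F$ of a standard Gaussian vector satisfies, for $m\ge2$ (Pisier 1986),
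$$\|F-\mathbb EF\|_m\le K\sqrt m\,\big\||\nabla F|\big\|_m. \tag{D.2}$$

Put $a=\lambda-d-1$. For small $c_0$ we have $0.96a\ge0.95\lambda\ge96$. For $\kappa\in\{0,0.96\}$, let $\pi_\kappa$ have density proportional to $e^{-a(U-\kappa G)}$ on the domain of $T$. Thus $\pi_0$ is the law of $T$.

The function $\omega(s)-\kappa g(s)-(1-\kappa)s^2$ is convex and nondecreasing, so its sum over singular values is a convex function of the matrix. Hence $\pi_\kappa$ is a $K\lambda^{-1/2}$-Lipschitz image of a standard Gaussian law, with $K$ independent of $r$. It is also invariant under $T\mapsto e^{i\theta}T$, so linear functionals have mean zero. Apply Gaussian concentration to $\operatorname{Re}(y^*Ty')$, with $y,y'$ in a $1/4$-net of the unit sphere of $\mathbb C^d$. A union bound gives

$$\pi_\kappa(\|T\|>t)\le\exp(Kd-\lambda t^2/K). \tag{D.3}$$

In particular $\big\|\|T\|\big\|_{96}\le K\sqrt\gamma$, and $\mathbb EJ\ge1-\mathbb E\|Z\|^4\ge\frac12$ for small $c_0$.

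Once $c_0$ is small in terms of $r$, (D.3) gives $\pi_{0.96}(G=0)\ge\frac12$. Therefore

$$\mathbb Ee^{0.95\lambda G}\le\mathbb Ee^{0.96aG}=\Big(\int e^{-0.96aG}d\pi_{0.96}\Big)^{-1}\le2. \tag{D.4}$$

Each $\operatorname{tr}\tilde T^j$ has mean zero by phase invariance, and it is $jr^{j-1}\sqrt d$-Lipschitz in $T$. Moreover $\sum_{j\ge2}jr^{2j-2}\le3r^2$. So $F=\gamma^{-1/2}\xi(\tilde T)$ is a $Kr$-Lipschitz function of a standard Gaussian vector. Applying (D.2) term by term also gives $\mathbb EF^2\le Kr^2$. For any prescribed constant $K_1$, Gaussian concentration then gives $\mathbb Ee^{K_1F^2}\le2$ when $r$ is small enough.

Now $0.9\Theta^2\le0.92\lambda G+KF^2$. Hölder's inequality with exponents $95/92$ and $95/3$, together with (D.4), proves the exponential bound. This fixes $r$, and we then choose $c_0$.

Finally, $\operatorname{tr}T^j$ has mean zero, and its differential has norm at most $j\sqrt d\|T\|^{j-1}$. By (D.2),

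$$\|\operatorname{tr}T^j\|_{24}\le Kj\sqrt\gamma\,\big\|\|T\|^{j-1}\big\|_{24}.$$

This settles $j=2$. For $j\ge3$, use $s^{j-3}\le Kj^{-2}(1-s)^{-2}$ and $(1-s)^{-1}\le2e^{\omega(s)}\le3e^{g(s)}$. They give $\|T\|^{j-1}\le Kj^{-2}\|T\|^2e^{2G}$. By the Cauchy–Schwarz inequality, (D.3) and (D.4), the $L^{24}$ norm of this is at most $K\gamma/j^2$. $\square$

### D.3 Proof of Proposition A.1

Put $S_j=\frac n{2j}|\operatorname{tr}Z^j||\operatorname{tr}W^j|$ and $S=\sum_{j\ge2}S_j$. The two values of $\gamma$ have product $4/n^2$. By independence and Lemma D.2,

$$\|S_2\|_{24}\le K/n,\qquad\|S_j\|_{24}\le Kj^{-3}n^{-2}\quad(j\ge3). \tag{D.5}$$

By Lemma D.1, with its second bound for $Z$ and its first for $W$,

$$S\le\tfrac n2\,\xi(Z)\xi(W)\le\tfrac34\Theta(Z)\Theta(W).$$

Hence $\frac{12}5S\le0.9\{\Theta(Z)^2+\Theta(W)^2\}$, and Lemma D.2 gives $\|e^S\|_{12/5}\le K$.

Since $\operatorname{tr}Z=0$, the term of degree $k$ in $\Phi$ is bounded in modulus by the coefficient of $t^k$ in $\exp(\sum_{j\ge2}S_jt^j)$. It follows that

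$$|\Phi_{\ge3}|\le e^S-1-S_2\le\Big(\sum_{j\ge3}S_j+S^2\Big)e^S,\qquad|\Phi_{\ge m}|\le\frac1m\Big(\sum_{j\ge2}jS_j\Big)e^S.$$

The second bound comes from differentiating the series at $t=1$. By (D.5), the factors in parentheses have $L^{12}$ norms at most $K/n^2$ and $K/n$. Since $\frac1{12}+\frac5{12}=\frac12$, Hölder's inequality gives $\|\Phi_{\ge3}\|_2\le K/n^2$ and $\|\Phi_{\ge m}\|_2\le K/(mn)$. Lemma C.3 completes the proof. $\square$

## E The joint central limit theorem

For a single Wishart matrix, the diagonalization of LSS by fully contracted diagrams is familiar; see Kusalik et al. (2007) for the complex case. We need it jointly for $R$ and $C$.

**Lemma E.1.** Fix $n\ge1$, and let $p,q\to\infty$ with $p\asymp q$. Then any finitely many of the pairs $(u_j,v_j)$, $j\ge2$, converge in distribution and in all moments to independent standard normal pairs with correlations $n^{1-j}$.

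*Proof. Step 1: Wick ordered traces.* For $j\ge1$, let $w_j$ and $w_j'$ be the projections of $\operatorname{tr}R^j/\sqrt{2jN^j}$ and $\operatorname{tr}C^j/\sqrt{2jN^j}$ onto the Wiener chaos of order $2j$.

Each trace is a sum of products of $2j$ entries arranged in a cycle, in which neighbours share alternately a row index and a column index. These two relations are perfect matchings of the factors. A third matching records the shared index $t$. It equals the column matching for $R$ and the row matching for $C$.

By the diagram formula (Janson 1997, Chapter 3), a joint moment of the $w_j$ and $w_j'$ is a sum over pairings of the factors with no pair inside one cycle. Apart from the constants $(2j)^{-1/2}$, a pairing with $e$ pairs contributes $p^{l_1}q^{l_2}n^{l_3}N^{-e/2}$. Here $l_1,l_2,l_3$ count the loops that it forms with the three matchings.

Each loop uses at least two pairs, so $l_i\le e/2$. A contribution survives in the limit only if $l_1=l_2=e/2$. The pairing then commutes with the row and column matchings, so it maps each cycle onto another of the same length. Two cycles of length $2j$ can be matched in this way in $2j$ ways. They produce $j$ loops in $t$ if they come from the same matrix, and one such loop otherwise. Thus the pairs $(w_j,w_j')$, $j\ge1$, converge in moments to independent standard normal pairs with correlations $n^{1-j}$.

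*Step 2: ordinary traces.* It suffices to show that $u_j-w_j\to0$ in every $L^m$ for $j\ge2$, since the argument for $v_j$ is the same. We may pass to subsequences.

Let $t_j=\operatorname{tr}(R/nq)^j$. Wick ordering preserves orthogonal invariance. By induction, $t_j-\mathbb Et_j=Q_j(w_1,\dots,w_j)$ for a polynomial $Q_j$ of weight at most $j$, where $w_i$ has weight $i$. The coefficient of $w_j$ is $\sqrt{2j}\,(p/nq)^{j/2}$, which is bounded away from zero.

We have $|\nabla t_j|^2\le4j^2(p/nq)\|R/nq\|^{2j-1}$. By (D.2) and the standard tail bound for the norm of a Gaussian matrix, $\limsup\|t_j-\mathbb Et_j\|_m=O(\sqrt m)$, with a constant independent of $m$. By Step 1, the Gram matrix of the monomials in the $w_i$ has a nonsingular limit. So the coefficients of $Q_j$ are bounded, and we may assume that they converge.

The limiting polynomial, evaluated at independent normal variables, has $L^m$ norms $O(\sqrt m)$. A polynomial of degree at least two does not have sub-Gaussian tails (Janson 1997, Theorem 6.12), so the limit is linear. Therefore

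$$t_j=\mathbb Et_j+\sum_{i\le j}c_{ji}w_i+o(1)\quad\text{in every }L^m,\qquad c_{jj}>0.$$

*Step 3: normalization.* We have $\operatorname{tr}\hat R^j=(N/\tau)^jt_j$, with $\tau/N=1+\sqrt{2/N}\,w_1$ and $\mathbb Et_j=O(\sqrt N)$. So $\operatorname{tr}\hat R^j$ has the same expansion as $t_j$, except for a bounded change in the coefficient of $w_1$. The new coefficient tends to zero, because $\hat R$ is independent of $w_1$. The system is triangular with positive diagonal, and Gram–Schmidt gives $u_j=w_j+o(1)$. $\square$

## F Proof of the results in Sections 2 and 3

### F.1 Proof of Theorem 2.3

The existence of $L$ and its dependence on the spectra follow from Section B.1 and Proposition A.1. By (B.3),

$$\|L-1-\sigma uv\|^2_{L^2(\mathbb Q)}=\chi^2-\sigma^2=\sum_{k\ge3}h_k\le Kn^{-4}.$$

The maximal correlation is the norm of $P_RP_C$ on $\bigoplus_{k\ge1}\mathcal H_k$. This operator is block diagonal. It vanishes on $\mathcal H_1$. On $\mathcal H_2$ it has rank one, with singular value $\sigma$ and singular vectors $u$ and $v$. All other blocks have norm at most $Kn^{-2}$. After decreasing $c_0$, this is less than $8/(9n)\le\sigma$, which proves both the value and the uniqueness. $\square$

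### F.2 Proof of Corollary 2.4

The function $\tau^2u$ is a polynomial of degree four in $x$, and $\tau$ is independent of $u$. Gaussian hypercontractivity gives $\|u\|_3\le K$, and hence $\mathbb E|u|\ge1/K$. The same bounds hold for $v$. By Theorem 2.3,

$$d_{TV}=\tfrac12\sigma\,\mathbb E|u|\,\mathbb E|v|+O(n^{-2}),$$

which is of order $1/n$ for small $c_0$.

For $y\ge-1$ we have $|(1+y)\log(1+y)-y-y^2/2|\le K\min(y^2,|y|^3)$. With $y=L-1$, this minimum is at most $8|\sigma uv|^3+4(L-1-\sigma uv)^2$. So $\mathcal I=\chi^2/2+O(n^{-3})=\sigma^2/2+O(n^{-3})$.

If $p,q\to\infty$, then $n\sigma\to1$. John's statistic is asymptotically normal when its aspect ratio tends to a positive limit (Ledoit & Wolf 2002) or to zero (Birke & Dette 2005). Together with the third moment bound, this gives $\mathbb E|u|,\mathbb E|v|\to\sqrt{2/\pi}$. $\square$

### F.3 Proof of Theorem 2.5

For fixed $n$, Condition 2.1 implies $p\asymp q$, so Lemma E.1 applies. For $\alpha=(\alpha_2,\alpha_3,\dots)$, put $|\alpha|=\sum j\alpha_j$ and $\rho^\alpha=\prod\rho_j^{\alpha_j}$. Let $H_\alpha$ be the product of the orthonormal Hermite polynomials of degrees $\alpha_j$. Write $\mathbf u=(u_j)$ and $\mathbf v=(v_j)$.

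The functions $H_\alpha(\mathbf u)$ with $|\alpha|<m$ span the spectral polynomials of degree less than $m$ in $\hat R$, and likewise for $\mathbf v$ and $\hat C$. Let $\Gamma_u$, $\Gamma_v$ and $\Gamma_{uv}$ be their Gram and cross-Gram matrices under $\mathbb P$. By (B.2),

$$\sum_{k<m}L_k=\sum_{|\alpha|,|\beta|<m}\big(\Gamma_u^{-1}\Gamma_{uv}\Gamma_v^{-1}\big)_{\alpha\beta}H_\alpha(\mathbf u)H_\beta(\mathbf v).$$

Lemma E.1 gives $\Gamma_u,\Gamma_v\to I$ and $\Gamma_{uv}\to\operatorname{diag}(\rho^\alpha)$. With Proposition A.1, this yields

$$\limsup_{p,q\to\infty}\Big\|L-\sum_{|\alpha|<m}\rho^\alpha H_\alpha(\mathbf u)H_\alpha(\mathbf v)\Big\|_{L^2(\mathbb Q)}\le\frac K{mn}. \tag{F.1}$$

Note that

$$\sum_\alpha\rho^{2\alpha}=\prod_{j\ge2}(1-\rho_j^2)^{-1}=\prod_{j\ge1}(1-n^{-2j})^{-1}<\infty.$$

By Mehler's formula, the sums $\sum_{|\alpha|<m}\rho^\alpha H_\alpha(\zeta)H_\alpha(\zeta')$ and the products $\prod_{j\le m}\mathcal M_{\rho_j}(\zeta_j,\zeta_j')$ both converge in $L^2$ to $L_\infty$. Under $\mathbb Q$, finitely many coordinates of $(\mathbf u,\mathbf v)$ converge to those of $(\zeta,\zeta')$ in distribution and in moments. So (F.1) proves part 1, the convergence of $L$ in distribution, and the limit of $1+\chi^2$.

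The series for $\log L_\infty$ converges absolutely, because $\sum\rho_j<\infty$. Thus $L_\infty>0$ almost surely. Since also $\mathbb EL_\infty=1$, Le Cam's first lemma gives mutual contiguity.

The second moments of $L$ are bounded, so $|L-1|$ and $L\log L$ are uniformly integrable. This gives the limits of $d_{TV}$ and $\mathcal I$, as the $j$th normal pair has mutual information $-\frac12\log(1-\rho_j^2)$.

Finally, the singular values of $P_RP_C$ in degrees below $m$ converge to the numbers $\rho^\alpha$, $|\alpha|<m$. The remaining blocks have Hilbert–Schmidt norm at most $K/(mn)$. Part 4 follows because $\rho^\alpha=n^{-\sum(j-1)\alpha_j}$. $\square$

### F.4 Proof of Theorem 3.1

A test of size $\alpha$ has variance at most $\alpha(1-\alpha)$. For part 1, apply the Cauchy–Schwarz inequality to $\mathbb E_{\mathbb Q}[(L-1)(\phi-\alpha)]$, and use $\chi^2\le4/n^2$, which holds for small $c_0$. Part 2 follows from $\rho_{\max}=\sigma$.

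For part 3, the likelihood ratio of the data is a function of $C$. So $\mathbb E_B[\phi(\hat R)\mid C]$ does not depend on $B$. Under the null it is a function of the spectrum of $\hat C$, by the adjoint of (B.2). It has mean $\alpha$ and variance at most $\sigma^2\alpha(1-\alpha)$. The Cauchy–Schwarz inequality against the likelihood ratio of that spectrum gives the claim. $\square$
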